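# On estimating a parameter and storing its score function

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We prove a finite sample inequality for estimators of a real parameter θ that read N i.i.d. observations p times and keep only s bits from one observation to the next. The nuisance parameter is abstract. Suppose that the model is totally bounded in the Kullback–Leibler sense, and that its normalized effective score functions have bounded fourth moments and metric entropies of the same polynomial order in $L_2$ and $L_4$. Then efficiency $1-\varepsilon^2$ throughout the model requires ps to be at least the ε-entropy of these score functions. This holds as $\varepsilon\to0$, for N above a power of $1/\varepsilon$, up to factors tending to one in ε and in the entropy.

The bound is shown to be sharp in two settings, when $\log N$ is negligible compared with the entropy. The first is that of one pass in smooth models whose conditional and effective score functions agree, with memory unrestricted for the first $N^{1/2}$ observations. The second is a Gaussian randomized experiment, with any fixed p and no such allowance. Klaassen, van der Vaart and van Zwet (1988) concluded that a good estimator of θ estimates its score function, explicitly or implicitly. In the models above, the implicit route saves no memory to first order.

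## 2. AN INEQUALITY FOR ESTIMATORS WITH FINITE MEMORY

Let $X_1,\dots,X_N$ be i.i.d. with density $f(\cdot;\eta,\theta)$, where θ lies in an open interval Θ and η in an arbitrary set H. We assume that $f^{1/2}$ is differentiable in quadratic mean in θ, with score function τ and Fisher information I. The effective score function $\tau_E$ is τ minus its projection on the closed linear span of the η-score functions. Its variance $I_E$ is assumed positive. Put

$$u=\tau_E/I_E^{1/2},\qquad S=\sum_{i=1}^N u(X_i;\eta,\theta).$$

In the spirit of Rao (1961), we define the efficiency of an estimator T at $(\eta,\theta)$ as

$$e(T)=\operatorname{corr}^2_{\eta\theta}(T,S),\tag{2.1}$$

and as 0 if the correlation is undefined. The unbiased estimators of Klaassen et al. (1988) satisfy $E\,T\sum\tau_E(X_i)=1$. For them $e(T)=\{NI_E\operatorname{var}T\}^{-1}$, so an upper bound on $e(T)$ is an inequality of Cramér–Rao type. We do not assume unbiasedness.

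Let $p,s\ge1$ be integers and let ω be a random element independent of the data. A *(p,s)-estimator* is a function T of $(M_{p,N},\omega)$, where $M_{1,0}=1$ and

$$M_{r,t}=\Phi_{r,t}(M_{r,t-1},X_t,\omega),\qquad M_{r+1,0}=M_{r,N},\tag{2.2}$$

for passes $r=1,\dots,p$ and times $t=1,\dots,N$. The maps $\Phi_{r,t}$ are arbitrary measurable maps. The only restriction is that $M_{r,t}\in\{1,\dots,2^s\}$ for $t\ge N_0$. We call $N_0$ the *start-up*; if $N_0=0$, the memory is restricted throughout.

Such an estimator may store an approximate score function and apply it to each new observation. It may also store summaries of the data and decide later how to weight them. A lower bound has to cover both methods and all their combinations.

Let θ be fixed or, more generally, a given function $\theta(\eta)$. Write $P_\eta$ for the law of $X_1$, $u_\eta$ for a fixed version of u, and $\|\cdot\|_{r,\eta}$ for the norm of $L_r(P_\eta)$. We need three measures of size.

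* $2^{\mathcal H(\varepsilon)}$ is the least number of functions c such that every η has $\|u_\eta-c\|_{2,\eta}\le\varepsilon$ for one of them. The centres c are finite convex combinations of the $u_\eta$. For a fixed Hilbert norm this restriction is immaterial, up to an arbitrarily small change of ε, and $\mathcal H$ is Kolmogorov's metric entropy.
* $2^{G(\delta)}$ is the least number of parts in a partition of H such that $\|u_\eta-u_{\eta'}\|_{4,\eta}\le\delta$ whenever η and η′ lie in the same part.
* $2^{D(\kappa)}$ is the least number of probability measures Q such that every η has Kullback–Leibler divergence $KL(P_\eta,Q)\le\kappa$ from one of them.

**Theorem 2.1.** *For every $\gamma\in(0,1)$ and $K\ge1$ there is a constant $C=C(\gamma,K)$ with the following property. Let $0<\varepsilon\le1$, $0<\kappa\le1/C$ and $b=1+G(\varepsilon/C)$. Suppose that $\|u_\eta\|_{4,\eta}\le K$ for all η, that $N_0\le N/C$, and that*

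$$N\ge Cb\quad(p=1),\qquad N\ge Cb\,ps\,\varepsilon^{-8}\quad(p\ge2).\tag{2.3}$$

*If a (p,s)-estimator has $e(T)\ge1-\varepsilon^2$ for all η, then*

$$\mathcal H((1+\gamma)\varepsilon)\le(1+\gamma)\,ps+G(K\varepsilon)+D(\kappa)+C\{\kappa b+\log(2b)\}.\tag{2.4}$$

The right-hand side does not grow with N, so further observations do not replace memory. For classes of polynomial entropy, all its terms but the first can be made negligible.

**Corollary 2.2.** *Given $B,\nu>0$, $\gamma\in(0,1)$ and a finite function $D_0$, there are $C,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Suppose that $\|u_\eta\|_{4,\eta}\le B$, $D\le D_0$, and $G(\delta)\le B\delta^{-\nu}$ for $\varepsilon^{3/2}\le\delta\le1$. Let $N_0\le N/C$, and let $N\ge C\varepsilon^{-\nu}$ if $p=1$ and $N\ge C\varepsilon^{-2\nu-8}$ if $p\ge2$. If a (p,s)-estimator has $e(T)\ge1-\varepsilon^2$ for all η, then*

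$$ps\ge\mathcal H((1+\gamma)\varepsilon)-\gamma\varepsilon^{-\nu}.\tag{2.5}$$

To attain (2.5) we turn to the models of Klaassen et al. (1988), in which a statistic $\psi(X_1;\theta)$ is sufficient for η when θ is known:

$$f(x;\eta,\theta)=g(\psi(x;\theta);\eta,\theta)\,h(x;\theta).\tag{2.6}$$

The conditional score function is $\tau_C=\tau-E(\tau\mid\psi)$. Write $\mathcal H_\theta$ and $G_\theta$ for the entropies at a fixed θ, and put $\bar{\mathcal H}=\sup_\theta\mathcal H_\theta$. We assume the following for some $B,\nu>0$ and $a\in(0,1]$.

**(A)** Θ is bounded, $f>0$, (2.6) holds, $\tau_C=\tau_E$, and $1/B\le I_E\le I\le B$.

**(B)** The function u has a derivative $\dot u$ in θ, with $|u|,|\dot u|\le B$ and $|\dot u(x;\eta,\theta)-\dot u(x;\eta,\theta')|\le B|\theta-\theta'|^a$. There are estimators $\tilde\theta_n$, based on n observations, with $E_{\eta\theta}|\tilde\theta_n-\theta|\le Bn^{-a}$ for all $(\eta,\theta)$.

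**(C)** The whole family $\{P_{\eta\theta}\}$ has $D(\kappa)<\infty$ for all $\kappa>0$. For small ε we have $\sup_\theta G_\theta(\varepsilon)\le B\varepsilon^{-\nu}$ and $\bar{\mathcal H}(\varepsilon)\ge\varepsilon^{-\nu}/B$.

**Theorem 2.3.** *Assume (A)–(C). Let $s_N(\varepsilon)$ be the least s for which some (1,s)-estimator with start-up $\lfloor N^{1/2}\rfloor$ has $e(T)\ge1-\varepsilon^2$ for all $(\eta,\theta)$. There is a constant A such that, if $\varepsilon\to0$, $N\ge\varepsilon^{-A}$ and $\log N=o(\varepsilon^{-\nu})$, then for every $\gamma\in(0,1)$ eventually*

$$(1-\gamma)\,\bar{\mathcal H}((1+\gamma)\varepsilon)\le s_N(\varepsilon)\le(1+\gamma)\,\bar{\mathcal H}((1-\gamma)\varepsilon).\tag{2.7}$$

*If $\tau_E=\tau$, the same is true when the requirement on $e(T)$ is replaced by*

$$NI\,E_{\eta\theta}(T-\theta)^2\le(1-\varepsilon^2)^{-1}\quad\text{for all }(\eta,\theta).\tag{2.8}$$

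An example is the estimation of a centre of symmetry θ in a bounded interval. Let $f_0$ be the logistic density and $\alpha>1$. Let H consist of the symmetric densities $f_0e^v$ with v in a fixed ball about zero of the Hölder space $C^{\alpha+1}(\mathbb R)$. We check in Section 4 that (A)–(C) hold with $\nu=1/\alpha$. Thus $s_N(\varepsilon)$ is of exact order $\varepsilon^{-1/\alpha}$ in the range of the theorem.

In the next model the start-up can be removed, several passes can be treated, and the constant is explicit. Let $X=(Z,\Delta,Y)$ with

$$Y=\theta\Delta+\eta(Z)+U.\tag{2.9}$$

The covariate Z is uniform on $[0,1]$, the treatment Δ is uniform on $\{-1,1\}$, the error U is standard normal, and the three are independent. Let Θ be bounded, and let $\varphi_1,\varphi_2,\dots$ be the trigonometric basis of $L_2[0,1]$. For $\alpha>1/2$ and $R>0$, take

$$H=\Big\{\sum\beta_j\varphi_j:\ \sum j^{2\alpha}\beta_j^2\le R^2\Big\}.$$

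Here $u=\tau=\tau_E=\Delta U$ and $I=1$.

**Theorem 2.4.** *In model (2.9), fix p. Fix $A>2\alpha+1$ if $p=1$, and $A>8\alpha+2$ if $p\ge2$. If $s\to\infty$, $N\ge s^A$ and $\log N=o(s)$, then*

$$\inf_T\sup_{\eta,\theta}N\,E_{\eta\theta}(T-\theta)^2=1+(1+o(1))\,R^2\Big(\frac{\alpha}{ps\log2}\Big)^{2\alpha},\tag{2.10}$$

*where the infimum is over all (p,s)-estimators with $N_0=0$.*

In this model the average of the $\Delta_iY_i$ is root-N consistent and needs only $O(\log N)$ bits. The remaining memory is the price of efficiency.

Klaassen and van Zwet (1985) and Klaassen et al. (1988) bound the excess variance of an unbiased estimator from below by the integrated mean squared error of an estimator of a multiple of $\tau_C$. Klaassen (1987) gives an asymptotic result for $\tau_E$. Dalalyan, Golubev and Tsybakov (2006) find the exact second order risk in a white noise shift model. In these papers the obstacle is the sample size. Theorem 2.1 identifies a second obstacle; it concerns $\tau_E$ and needs no sufficient statistic. For $p=1$, the range of Theorem 2.4 extends arbitrarily close in exponent to $s=N^{1/(2\alpha+1)}$. At that point the last term of (2.10) has the order $N^{-2\alpha/(2\alpha+1)}$ of the minimax risk for estimating η.

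Inference with finite memory is surveyed by Berg, Ordentlich and Shayevitz (2023). Storage bounds for targets that are themselves functions or vectors are given by Zhu and Lafferty (2018), Quan and Lin (2022), and Wu, Wang and Deng (2026). Our target is one number, so the entropy cannot be read off from the output. The entropy constant for ellipsoids behind (2.10) is known (Luschgy and Pagès (2004)).

The closest work in method is that of Braverman, Garg and Woodruff (2020) on the memory needed to sum coin tosses. Step 3 below uses their idea of adding conditional informations over time scales. Running all passes in parallel is taken from Braverman et al. (2024). Inequality (3.6) is of the kind used by Barnes, Han and Özgür (2020), and Step 4 uses Maurey's sampling argument. What is added here is the passage from a known sum to an unknown score function in an arbitrary model, with the sharp constant.

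We do not know whether the start-up in Theorem 2.3 can always be removed. For $\tau_C\ne\tau_E$, and for $p\ge2$ outside (2.9), we prove only the lower bound. Nothing is claimed about computing time.

## 3. PROOF OF THE INEQUALITY

Put $\sigma=ps$ and

$$q=\lceil100/\gamma\rceil,\quad k=\lceil10q^3K^2\rceil,\quad\lambda=qK(10q)^{1/2},\quad L=\lceil10q^2k\lambda^2\log_2(1+2\lambda)\rceil,$$

$$\ell_j=q^j\lceil4q^4K^4b\rceil\quad(0\le j\le L),\qquad n=\ell_L.$$

The ratio $n/b$ is bounded in terms of γ and K. We take $C\ge q$ large in terms of these constants.

We may assume $D(\kappa)<\infty$. Split H into at most $2^{G(K\varepsilon)+D(\kappa)}$ parts, each having a measure Q such that, within the part,

$$\|u_\eta-u_{\eta'}\|_{4,\eta}\le K\varepsilon,\qquad KL(P_\eta,Q)\le\kappa.\tag{3.1}$$

It suffices to cover one part $H'$. Form $F\subset H'$ by taking one point from each non-empty intersection of $H'$ with the partition that defines $G(\varepsilon/C)$. Then $|F|\le2^b$. Fix $\eta_0\in F$. Let $\mathcal A$ be the set of averages of $q^2$ functions $u_\eta$, $\eta\in F$, with repetition allowed. In Steps 1–4, η is a point of F and the data come from $P_\eta$.

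**Step 1: reduction to windows.** For $t\ge N_0$ the vector $M_t=(M_{1,t},\dots,M_{p,t})$ takes at most $2^\sigma$ values. Composing the maps (2.2) gives, for $t-\ell\ge N_0$,

$$M_t=\Psi_{t,\ell}(M_{t-\ell};X_{t-\ell+1},\dots,X_t;\omega).$$

Let $S_{t,\ell}$ be the sum of $u_\eta(X_i)$ over this window. For fixed $m,m',\omega$, let $\phi_{t,\ell}(m,m',\omega)$ be its conditional mean given that $\Psi_{t,\ell}(m;X_{t-\ell+1},\dots,X_t;\omega)=m'$, or 0 if this event is null. Put

$$R_{t,\ell}=S_{t,\ell}-\phi_{t,\ell}(M_{t-\ell},M_t,\omega).$$

Cut the sample at all times in $[N_0,N]$ that belong to one residue class modulo ℓ. Condition on ω, on $M_N$ and on the states at the cuts. The initial states of all passes are then specified too. The conditioning event holds exactly when each block carries its specified incoming vector to its specified outgoing vector; this follows by induction along the computation. The event is therefore a product set, and the blocks are conditionally independent.

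Since T is determined by the conditioning, the expected conditional variance of S is at most $N\{1-e(T)\}\le N\varepsilon^2$. It is at least the sum of $ER_{t,\ell}^2$ over the blocks between consecutive cuts. Add over the ℓ residue classes, and let t be uniform on $\{N_0+n,\dots,N\}$, independently of everything else. For large C this set has at least $N/(1+1/q)$ points. Hence

$$ER_{t,\ell}^2\le(1+1/q)\,\ell\varepsilon^2\qquad(\ell\le n).\tag{3.2}$$

**Step 2: decoupling the passes.** Let $X^w=(X_{t-n+1},\dots,X_t)$. Each $R_{t,\ell}$ with $\ell\le n$ is a function of $(t,\omega,M_{t-n},X^w)$. Let $P^*$ be the law under which the first three variables keep their joint distribution and $X^w$ is an independent sample from $P_\eta$. Under $P^*$ the states inside the window are recomputed from $M_{t-n}$ and $X^w$. For $p=1$ this is the true law.

In general, for fixed t, the vector $M_{t-n}$ is a function of $\omega,M_N,X_1,\dots,X_{t-n}$. Write MI for mutual information in nats. Independence of the observations and the chain rule give

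$$MI(M_{t-n};X^w\mid\omega)\le\sum_{i=t-n+1}^tMI(M_N;X_i\mid\omega,X_1,\dots,X_{i-1}).$$

The terms on the right add up over $i=1,\dots,N$ to at most $\sigma\log2$. Averaging over t, the divergence of the true law from $P^*$ is at most $n\sigma/N$. By Pinsker's inequality their total variation distance is at most $(n\sigma/N)^{1/2}$.

For any two laws, the Cauchy–Schwarz inequality gives

$$\int w^2\,dP_1-\int w^2\,dP_2\le\Big(\int w^4\,dP_1\Big)^{1/2}TV(P_1,P_2)^{1/2}.\tag{3.3}$$

Under $P^*$, the variable $R_{t,\ell}$ is $S_{t,\ell}$ minus one of its conditional expectations. Thus $E^*R_{t,\ell}^4\le16E^*S_{t,\ell}^4\le48\ell^2K^4$. By (3.3), passing to $P^*$ adds at most $7\ell K^2(n\sigma/N)^{1/4}$ to (3.2). In view of (2.3), for every p,

$$E^*R_{t,\ell}^2\le(1+2/q)\,\ell\varepsilon^2\qquad(\ell\le n).\tag{3.4}$$

We work under $P^*$ from now on.

**Step 3: little is recorded at a typical scale.** Generate $X^w$ as follows. Draw an $n\times k$ array W with i.i.d. entries from $P_\eta$, draw independent uniform indices $\xi_i\in\{1,\dots,k\}$, and put $X_i^w=W_{i\xi_i}$. Let $B_j$ be the last $\ell_j$ rows, let $A_j=B_j\setminus B_{j-1}$, and write $m_j=M_{t-\ell_j}$.

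Condition on $(t,\omega,W)$. Then $(m_j,\xi_{A_j})$ determines $m_{j-1}$ and influences $M_t$ only through it. With Ent denoting Shannon entropy, it follows that

$$MI(M_t;\xi_{A_j}\mid m_j)=\operatorname{Ent}(M_t\mid m_j)-\operatorname{Ent}(M_t\mid m_{j-1}).$$

The sum over $j=1,\dots,L$ telescopes and is at most σ.

Now let j be independent and uniform on $\{1,\dots,L\}$. Put $\Omega=(t,j,\omega,W)$ and drop the index j from $\ell_j,A_j,B_j$. For fixed Ω and an arbitrary state m, start the machine at m and run it over the rows B. Its final state $m'$ is a function of $\xi_B$. Let $h(\Omega,m)=MI(m';\xi_A)$. Since $m_j$ is independent of $\xi_B$ given Ω, we have shown that

$$E^*h(\Omega,m_j)\le\sigma/L.\tag{3.5}$$

Still for fixed $(\Omega,m)$, define a random vector in $\mathbb R^{B\times k}$ by $\zeta_{ir}=k^{1/2}(1\{\xi_i=r\}-1/k)$. Its covariance matrix Π is the orthogonal projection on the arrays with zero row sums. Put

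$$\Gamma=\operatorname{cov}E(\zeta\mid m'),\qquad\Sigma=\Pi-\Gamma=E\operatorname{cov}(\zeta\mid m').$$

Both matrices lie between 0 and the identity. As functions of $(\Omega,m)$, the quantities h, Γ and Σ do not involve η.

Let $|\cdot|$ be the Euclidean norm, and let a subscript A denote restriction to the coordinates in $A\times\{1,\dots,k\}$. Hoeffding's lemma gives $\log Ee^{\langle y,\zeta_A\rangle}\le k|y|^2/4$. Apply the variational formula for the divergence with $y=2E(\zeta_A\mid m')/k$. It shows that $|E(\zeta_A\mid m')|^2$ is at most k times the divergence of the conditional law of $\xi_A$ from the uniform law. For the matrix $\Gamma_A$ of the corresponding rows of Γ, we obtain

$$\|\Gamma_A\|_{HS}^2=\operatorname{tr}(\Gamma^2)_{AA}\le\operatorname{tr}\Gamma_{AA}\le k\,h(\Omega,m).\tag{3.6}$$

For a function w, let $[w]\in\mathbb R^{B\times k}$ have entries $w(W_{ir})/(k\ell)^{1/2}$. Then $\langle[u_\eta],\zeta\rangle$ differs from $\ell^{-1/2}S_{t,\ell}$ by a function of Ω. Further conditioning on W can only reduce an expected conditional variance. Since $\Sigma^2\le\Sigma$, (3.4) therefore gives, at $m=m_j$,

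$$E^*|\Sigma[u_\eta]|^2\le E^*\langle[u_\eta],\Sigma[u_\eta]\rangle\le(1+2/q)\varepsilon^2.\tag{3.7}$$

**Step 4: a list of score functions.** Put $v=u_\eta-u_{\eta_0}$ and $\mu=\int v\,dP_\eta$. Since $\Pi[\mu]=0$,

$$[u_\eta]=(\mathrm{Id}-\Sigma)[u_{\eta_0}]+\Gamma[v]+[\mu]+\Sigma[u_\eta]+(\mathrm{Id}-\Pi)[v-\mu].\tag{3.8}$$

For any value of Ω, let $F(\Omega)$ be the set of $\eta\in F$ for which some state m satisfies all of the following:

1. $|\Sigma[u_\eta]|^2\le(1+4/q)\varepsilon^2$;
2. $h(\Omega,m)\le10q\sigma/L$;
3. $|[v]|\le\lambda\varepsilon/q$;
4. $|(\mathrm{Id}-\Pi)[v-\mu]|\le\varepsilon/q$;
5. $\|u_\eta-c\|_{2,\eta}^2\le|[u_\eta-c]_A|^2/(1-1/q)+\varepsilon^2/q$ for all $c\in\mathcal A$.

Take $m=m_j$. By (3.7) and Markov's inequality, condition 1 holds with probability at least $1/q$. Each of conditions 2–4 fails with probability at most $1/(10q)$. This follows from (3.5) and from

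$$E^*|[v]|^2\le K^2\varepsilon^2,\qquad E^*|(\mathrm{Id}-\Pi)[v-\mu]|^2\le K^2\varepsilon^2/k.$$

In condition 5, the first term on the right is an average of at least $\ell_0$ independent copies of $V=(u_\eta-c)^2(X_1)$, and $EV^2\le K^4\varepsilon^4$. An average of r independent copies of a non-negative V falls below $EV-x$ with probability at most $\exp\{-rx^2/(2EV^2)\}$. So condition 5 fails with probability at most $2^{q^2b}e^{-2q^2b}\le1/(10q)$. Altogether,

$$P^*\{\eta\in F(\Omega)\}\ge1/(2q).\tag{3.9}$$

We claim that for every Ω there are at most $\Lambda=(2Kq+1)2^{(1+1/q)\sigma}$ functions $c\in\mathcal A$ such that each $\eta\in F(\Omega)$ has, for one of them,

$$\|u_\eta-c\|_{2,\eta}^2\le(1+20/q)\varepsilon^2.\tag{3.10}$$

There are at most $2^\sigma$ states m that satisfy condition 2, and each fixes the first term of (3.8). The matrix $\Gamma_A$ is a contraction, and by (3.6) at most $kh\lambda^2$ of its singular values exceed $1/\lambda$. Under condition 3, the vector $\Gamma_A[v]$ is therefore within $\varepsilon/q$ of a fixed ball of radius $\lambda\varepsilon/q$ and dimension at most $kh\lambda^2$. This ball has an $\varepsilon/q$-net with at most

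$$(1+2\lambda)^{kh\lambda^2}\le2^{\sigma/q}$$

points, by the choice of L. Also, $\mu\in[-K\varepsilon,K\varepsilon]$ is within $\varepsilon/q$ of one of at most $2Kq+1$ numbers. By (3.8) and conditions 1 and 4, we obtain a list of at most Λ vectors such that every $[u_\eta]_A$ with $\eta\in F(\Omega)$ is within $\varepsilon_1=(1+6/q)\varepsilon$ of one of them.

For a vector y in the list, consider those $[u_\eta]_A$, $\eta\in F$, that lie within $\varepsilon_1$ of y; discard y if there are none. The projection $y'$ of y on their convex hull is still within $\varepsilon_1$ of each of them. Write $y'$ as the mean of a random choice among them. The average of $q^2$ independent choices has mean squared distance at most $\varepsilon_1^2/q^2$ from $y'$. Hence a single $c\in\mathcal A$ satisfies $|[u_\eta-c]_A|\le(1+1/q)\varepsilon_1$ for all these η. Condition 5 now yields (3.10), because for $q\ge100$

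$$(1+1/q)^2(1+6/q)^2/(1-1/q)+1/q\le1+20/q.$$

**Step 5: removing the data from the list.** The law of Ω depends on η only through W. Let $Q^*$ be its law when the entries of W are drawn from Q instead. By (3.1) the divergence from $Q^*$ is at most $nk\kappa$. Every event $\mathcal E$ determined by Ω therefore satisfies $P^*(\mathcal E)\log\{1/Q^*(\mathcal E)\}\le nk\kappa+\log2$. From (3.9) we get, for all $\eta\in F$,

$$Q^*\{\eta\in F(\Omega)\}\ge\pi_0:=\exp\{-2q(nk\kappa+\log2)\}.$$

Draw $\lceil b/\pi_0\rceil$ independent copies of Ω from $Q^*$. Their sets $F(\Omega)$ fail to cover F with probability at most $2^be^{-b}<1$. So there is a fixed set of at most $\lceil b/\pi_0\rceil\Lambda$ functions that provides (3.10) for all of F.

Finally, let $\eta\in H'$. Choose $\eta'\in F$ with $\|u_\eta-u_{\eta'}\|_{4,\eta}\le\varepsilon/q$, and let c be the function that serves η′. By (3.1), $\|u_{\eta'}-c\|_{4,\eta}\le2K\varepsilon$ and $TV(P_\eta,P_{\eta'})\le(2\kappa)^{1/2}$. For large C, (3.3) and (3.10) give

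$$\|u_{\eta'}-c\|_{2,\eta}^2\le(1+20/q)\varepsilon^2+4K^2\varepsilon^2(2\kappa)^{1/4}\le(1+21/q)\varepsilon^2.$$

Thus $\|u_\eta-c\|_{2,\eta}\le(1+12/q)\varepsilon\le(1+\gamma)\varepsilon$. Since

$$\log_2(\lceil b/\pi_0\rceil\Lambda)\le(1+\gamma)\sigma+C\{\kappa b+\log(2b)\},$$

Theorem 2.1 follows. ∎

**Proof of Corollary 2.2.** Since $\mathcal H((1+\gamma)\varepsilon)\le G(\varepsilon)\le B\varepsilon^{-\nu}$, we may assume $ps\le B\varepsilon^{-\nu}$. Apply Theorem 2.1 with $\gamma'=\min\{\gamma,\gamma/(4B)\}$ and with $K\ge\max(1,B)$ so large that $BK^{-\nu}\le\gamma/4$. Then $b=O(\varepsilon^{-\nu})$, so (2.3) holds if the constant in the corollary is large. Next choose a fixed κ so small that the term $C\kappa b$ in (2.4) is at most $\gamma\varepsilon^{-\nu}/4$. For small ε, the same bound holds for each of $\gamma'ps$, $G(K\varepsilon)$ and $D(\kappa)+C\log(2b)$. ∎

## 4. PROOF OF THEOREM 2.3

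The following lemma converts mean squared error into efficiency. It uses the differential inequality method of Hodges and Lehmann (1951).

**Lemma 4.1.** *Let $\tau_E=\tau$, $I\ge1/B$ and $\varepsilon^2\le1/2$. Suppose that T is bounded and satisfies the inequality in (2.8) for a fixed η and all θ in an interval of length δ. Then $e(T)\ge1-\varepsilon^2-160B/(N\delta^2)$ at some point of that interval.*

*Proof.* We may assume that $\lambda=80B/(N\delta^2)\le1/2$. If the assertion fails, then $e(T)\le(1-\lambda)^2(1-\varepsilon^2)$ throughout the interval. Since T is bounded, its bias β is differentiable, with $1+\beta'=\operatorname{cov}(T,\sum\tau(X_i))$. Hence

$$(1+\beta')^2=e(T)\,NI\operatorname{var}T\le(1-\lambda)^2\{1-N\beta^2/(2B)\},$$

and so $\beta'\le-\lambda-N\beta^2/(8B)$. The function $\arctan[\beta\{N/(8B\lambda)\}^{1/2}]$ then has derivative at most $-\sqrt{10}/\delta$. This is impossible because $\sqrt{10}>\pi$. ∎

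**Lower bound.** Choose $\theta_0$ with $\mathcal H_{\theta_0}((1+\gamma)\varepsilon)=\bar{\mathcal H}((1+\gamma)\varepsilon)$. Corollary 2.2 at $\theta_0$, applied with a sufficiently small constant in place of γ, and (C) give the first inequality of (2.7).

Under (2.8), truncate T to the closure of Θ, which does not increase its risk. Apply Lemma 4.1 on an interval of length $\varepsilon^8$ containing $\theta_0$. If $A>18$, each η has a point $\theta(\eta)$ in this interval at which $e(T)\ge1-(1+o(1))\varepsilon^2$, uniformly in η.

Differentiability in quadratic mean and $I\le B$ imply

$$TV(P_{\eta\theta},P_{\eta\theta'})\le B^{1/2}|\theta-\theta'|.\tag{4.1}$$

Together with (B), this shows that replacing $\theta_0$ by $\theta(\eta)$ changes all distances in the definitions of $\mathcal H$ and G by $O(\varepsilon^2)$. Corollary 2.2 therefore applies to the family $P_{\eta,\theta(\eta)}$ and gives the same conclusion.

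**Upper bound.** Extend u by continuity to the closure of Θ. Every centre $c=\sum w_lu(\cdot;\eta_l,\theta_0)$ extends to a function $c(x;\theta)=\sum w_lu(x;\eta_l,\theta)$, which obeys the bounds in (B). By (A), conditional expectations given ψ do not depend on η, and $c(X_1;\theta)$ has conditional mean zero. Differentiating the identity $E_{\eta\theta}c(X_1;\theta)=0$ gives

$$d_c:=-E_{\eta\theta}\dot c(X_1;\theta)=E_{\eta\theta}(c\tau)=I_E^{1/2}E_{\eta\theta}(cu).\tag{4.2}$$

If $v_c:=E_{\eta\theta}c^2(X_1;\theta)$ is positive, it follows that $d_c^2/v_c\ge I_E\{1-E_{\eta\theta}(u-c)^2\}$.

Let $\delta=\varepsilon^{3/a}$ and take A large. All order symbols below are uniform in η, θ and N.

Use the first half of the start-up to form the median of $O(\log N)$ independent copies of $\tilde\theta_n$, with $n=O(\delta^{-1/a})$. Move it to a grid of $O(1/\delta)$ points in Θ. This yields $\theta_0$ with $|\theta_0-\theta|\le\delta$, except with probability at most $N^{-2}$.

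Take the centres that define $\mathcal H_{\theta_0}((1-\gamma)\varepsilon)$. By (B) and (4.1), one of them has $E_{\eta\theta}(u-c)^2\le(1-\gamma)^2\varepsilon^2+O(\varepsilon^3)$. Use the second half of the start-up to estimate all $d_c$ and $v_c$ by sample means at $\theta_0$. By Hoeffding's inequality and (C), all errors are $O(\varepsilon^3)$, except with probability at most $N^{-2}$.

Select c to maximize $\hat d_c^2/\hat v_c$ among the centres with $\hat v_c\ge1/4$. Outside the two exceptional events, $|d_c|$ is bounded away from zero and

$$d_c^2/v_c\ge I_E\{1-(1-\gamma)^2\varepsilon^2-O(\varepsilon^3)\}.\tag{4.3}$$

Retain only $\theta_0$, the index of c, and a non-zero multiple $\hat d$ of $\varepsilon^3$ nearest to $\hat d_c$. If no centre qualifies, use an arbitrary one.

Renumber the remaining observations $1,\dots,m$, where $m=N-N_0$. Put $T_0=\theta_0$ and

$$iT_i=(i-1)T_{i-1}+\vartheta_{i-1}+c(X_i;\vartheta_{i-1})/\hat d,$$

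where $\vartheta_i$ is the point of $[\theta_0-\delta,\theta_0+\delta]\cap\bar\Theta$ nearest to $T_i$. Round each increment to a multiple of $N^{-2}$. The total memory is $\bar{\mathcal H}((1-\gamma)\varepsilon)+O(\log N)$ bits.

Condition on a successful start-up and write

$$T_i-\theta=i^{-1}\sum_{j\le i}\{c(X_j;\theta)/d_c+r_j\}.$$

By (B), $|r_j|=O(\varepsilon^3)$. By (B) and (4.2), the conditional mean of $r_j$ given the past is $O(\varepsilon^3|T_{j-1}-\theta|+N^{-2})$. Put $V=\max_{0\le i\le m}(i+1)^{1/2}\|T_i-\theta\|_2$. Splitting $r_j$ into its conditional mean and a martingale difference gives

$$\Big\|i^{-1}\sum_{j\le i}r_j\Big\|_2=O(\varepsilon^3)(1+V)\,i^{-1/2}.$$

Thus $V\le O(1)+O(\varepsilon^3)V$, so $V=O(1)$.

Let T be $T_m$ truncated to the points within distance 1 of Θ. Let $T^\circ=(md_c)^{-1}\sum c(X_j;\theta)$ after a successful start-up, and $T^\circ=0$ otherwise. Truncation is a contraction, and $|T^\circ|>1$ has exponentially small probability. Hence, unconditionally,

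$$\|T-\theta-T^\circ\|_2=O(\varepsilon^3N^{-1/2}).$$

With (4.2) and (4.3), this gives

$$I_E^{1/2}\operatorname{cov}(T,S)=1+O(\varepsilon^3),\qquad NI_E\,E(T-\theta)^2\le1+(1-\gamma)^2\varepsilon^2+O(\varepsilon^3).$$

For small ε these imply $e(T)\ge1-\varepsilon^2$, and also (2.8) when $\tau_E=\tau$. Since $\log N=o(\varepsilon^{-\nu})$, the theorem is proved. ∎

**The centre of symmetry.** Here $\psi=|x-\theta|$, and τ is odd about θ, so $\tau_C=\tau_E=\tau$. The functions $\tau=-f_0'/f_0-v'$ lie in a ball of $C^\alpha(\mathbb R)$. The variances of the observations are bounded, so I is bounded away from zero. This gives (A) and (B), with the sample mean as $\tilde\theta_n$.

The functions $\log\{f(x;\eta,\theta)/f_0(x)\}$ are uniformly bounded and Lipschitz. They are therefore totally bounded in $L_1(f_0)$, which gives $D(\kappa)<\infty$.

For the entropies take $\theta=0$. A $C^\alpha$ ball on a unit interval has uniform entropy $O(\delta^{-1/\alpha})$ (Kolmogorov and Tikhomirov (1959)). Specify τ to within $\delta e^{|j|/8}$ on each $[j,j+1]$, and I to within δ. This shows that $G(\delta)=O(\delta^{-1/\alpha})$.

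Conversely, let v be a normalizing constant plus m symmetric pairs of disjoint bumps in $[-1,1]$, with arbitrary signs, width of order $1/m$ and height a small multiple of $m^{-\alpha-1}$. The Varshamov–Gilbert bound gives $2^{m/8}$ choices whose scores are separated in $L_2(f_0)$ by a multiple of $m^{-\alpha}$. These scores agree outside $[-1,1]$. The distance between two normalized scores therefore controls the difference of their normalizing factors, and so the separation survives normalization. All the norms $\|\cdot\|_{2,\eta}$ are uniformly equivalent, and (C) follows.

## 5. PROOF OF THEOREM 2.4

Put $\varepsilon_s=R\{\alpha/(ps\log2)\}^\alpha$, and let $\|\cdot\|$ be the norm of $L_2[0,1]$.

**Lower bound.** Suppose that, along a subsequence, some (p,s)-estimator has maximal normalized risk at most $1+\rho_0^2\varepsilon_s^2$, with $\rho_0<1$. Fix $\rho\in(\rho_0,1)$, truncate the estimator to $\bar\Theta$, and apply Lemma 4.1 on Θ. Since $N\varepsilon_s^2\to\infty$, for large s each η has a $\theta(\eta)$ at which $e(T)\ge1-\rho^2\varepsilon_s^2$.

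For this family, $u_\eta=\Delta Y-\theta(\eta)-\Delta\eta(Z)$. For $\alpha>1/2$, a Sobolev ball has uniform entropy $O(\delta^{-1/\alpha})$ (Birman and Solomjak (1967)), so $G(\delta)=O(\delta^{-1/\alpha})$. The divergence between two members of the model is $\{(\theta-\theta')^2+\|\eta-\eta'\|^2\}/2$, so D is finite. Both bounds are uniform over the functions $\theta(\cdot)$.

A centre has the form $\Delta Y-\bar\theta-\Delta\bar\eta(Z)$, and its distance from $u_\eta$ is at least $\|\eta-\bar\eta\|$. Compare volumes in the first $d=\lfloor(R/\varepsilon)^{1/\alpha}\rfloor$ coordinates to get

$$\mathcal H(\varepsilon)\ge\sum_{j\le d}\log_2\frac{Rj^{-\alpha}}{\varepsilon}\ge\alpha\log_2\frac{d^d}{d!}=(1+o(1))\frac{\alpha}{\log2}\Big(\frac R\varepsilon\Big)^{1/\alpha}.$$

Corollary 2.2, with $\nu=1/\alpha$ and $\varepsilon=\rho\varepsilon_s$, now gives

$$ps\ge\big[\{(1+\gamma)\rho\}^{-1/\alpha}-O(\gamma)-o(1)\big]\,ps.$$

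For small γ this is a contradiction.

**Upper bound.** Fix an integer $k\ge2$ such that $\delta=1/k$ satisfies $2\alpha+1+(2+2\alpha)\delta<A$. We first describe how to learn η at a resolution d with little working memory.

Split $\{1,\dots,d\}$ into consecutive blocks of length $\lceil d^{1-\delta}\rceil$, the last possibly shorter. Treat the blocks one after another, each with $n=\lceil d^{2\alpha+1+\delta}\rceil$ fresh observations. Estimate $\beta_j$ by the average of $Y\varphi_j(Z)$, with the terms truncated at $\pm n$ and rounded to multiples of $1/n$. This needs $O(d^{1-\delta}\log d)$ working bits, and

$$E\sum_{j\le d}(\hat\beta_j-\beta_j)^2=O(d/n)=o(d^{-2\alpha}).\tag{5.1}$$

Consider a block with first index i and length m. Round the norm of its estimated coefficient vector up to a multiple r of $d^{-\alpha-1}$. Cover the ball of radius r by balls of radius $r(i/d)^\alpha$. By Rogers (1963), $Cm^{5/2}(d/i)^{\alpha m}$ balls suffice, with C an absolute constant. Store r and the index of a ball containing the estimate, and erase the working bits.

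Each block takes $\alpha m\log_2(d/i)+O(\log d)=o(d)$ bits. Together the blocks take at most

$$\alpha\sum_{j\le d}\log_2(d/j)+o(d)=(1+o(1))\,\alpha d/\log2\tag{5.2}$$

bits. Let $\hat\eta_{(d)}$ be the function whose coefficients are the centres of the stored balls, and zero beyond d. Write $i(j)$ for the first index of the block containing j. Then

$$\sum_{j\le d}\{i(j)/d\}^{2\alpha}\beta_j^2+\sum_{j>d}\beta_j^2\le R^2d^{-2\alpha}.$$

Minkowski's inequality and (5.1) therefore give, uniformly in $(\eta,\theta)$,

$$E\|\hat\eta_{(d)}-\eta\|^2\le(1+o(1))R^2d^{-2\alpha}.\tag{5.3}$$

The procedure reads $O(d^{2\alpha+1+2\delta})$ observations.

Now fix $\gamma\in(0,1)$ and let $d=\lfloor(1-\gamma)ps\log2/\alpha\rfloor$. Run the procedure in successive stages at the resolutions $d_l=\lceil d^{l/k}\rceil$, $l=1,\dots,k$. Let $\hat\eta_i$ be the result of the last stage completed before observation i, or 0 if there is none. Define

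$$T=N^{-1}\sum_{i=1}^N\Delta_i\{Y_i-\hat\eta_i(Z_i)\}.$$

The summands minus θ are martingale differences, so

$$N\,E(T-\theta)^2=1+N^{-1}\sum_iE\|\hat\eta_i-\eta\|^2.$$

With $d_0=1$, the observations of stage l contribute

$$O(d_l^{2\alpha+1+2\delta}d_{l-1}^{-2\alpha})=O(d^{1+(2+2\alpha)\delta})=o(Nd^{-2\alpha})$$

to the last sum. By (5.3), the normalized risk is at most $1+(1+o(1))R^2d^{-2\alpha}$.

It remains to compute T with s bits. By (5.2), the blocks of the last stage can be divided into p groups, each needing at most $(1-\gamma+o(1))s$ bits. In its own pass, each group is learned from the observations assigned to it, and its contribution is then subtracted from the running sum over the observations after the last stage. This is possible because T is affine in the stored coefficients. The first pass also adds the $\Delta_iY_i$ and handles the earlier stages, which need $o(s)$ bits.

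Finally, in the running sum, truncate $Y_i$ at $\pm N$ and round each summand to a multiple of $N^{-2}$. The stored functions are bounded by a power of N, so the sum needs $O(\log N)=o(s)$ bits. These changes alter T by $O(N^{-2})$ in $L_2$, which is negligible. Letting γ tend to zero completes the proof. ∎
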